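# Global Convergence Rate of Equilibrium Propagation with a Near-Minimal Number of Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scellier and Bengio introduced equilibrium propagation, a local learning rule for Hopfield networks, and proved that it computes the gradient of the loss in the limit of an infinitesimal nudge. Whether the rule drives the loss of a nonlinear network to zero has remained open. We prove that it does, at a linear rate, for over-parameterized networks with a convex energy and a mirrored initialization. The result holds at every positive nudging strength, including the full clamping of contrastive Hebbian learning. For $n$ random inputs of dimension as low as $n^{\varepsilon}$ and suitably scaled targets, $n\,\mathrm{polylog}(n)$ trainable synapses suffice, on any graph of at least polylogarithmic average degree. This count is optimal up to the logarithms. The proof bounds the least eigenvalue of the tangent Gram matrix by combining a Hermite high-pass filter with a square-sum version of Gershgorin's theorem.

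## 1 Introduction

Backpropagation needs a separate circuit to carry error signals backwards, and such a circuit is hard to realize in analog hardware or in the brain. Energy-based learning avoids it. A network with symmetric weights (Hopfield, 1984) relaxes to equilibrium twice, once freely and once with its output pulled towards the target. Each synapse is then updated from the activities of its own two endpoints. If the output is clamped, this is contrastive Hebbian learning (Movellan, 1991). If it is pulled with a strength $\beta$, this is equilibrium propagation, or EP (Scellier & Bengio, 2017). EP has been adapted to analog circuits (Kendall et al., 2020) and scaled to ImageNet (Kerjan et al., 2026).

Most of the theory of EP concerns a single update. Xie & Seung (2003) recovered backpropagation in the limit of weak feedback, and Scellier & Bengio (2017) recovered the gradient as $\beta\to0$. A finite nudge introduces a bias. The bias can be reduced by using two opposite nudges (Laborieux et al., 2021), or removed by using complex ones (Laborieux & Zenke, 2022). At finite $\beta$, the rule is known to descend a surrogate loss (Movellan, 1991; Scellier et al., 2023). This loss is non-convex, so descent alone does not imply that the data are fitted. Convergence has been proved for linear resistive networks (Huijzer et al., 2025).

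More is known when exact gradients are available. For deep equilibrium models (Bai et al., 2019), global convergence of gradient descent was proved by Ling et al. (2023) for ReLU and studied by Truong (2023) for smooth activations. The widths required there are at least quadratic in the sample size $n$. Those arguments rest on the Gram matrix of the hidden states, which is singular at any width below $n$. For feedforward networks, the tangent kernel is known to be non-degenerate with $n\,\mathrm{polylog}(n)$ parameters. This holds for two layers (Montanari & Zhong, 2022), and for deep networks whose input dimension is at least of order $\sqrt n$ (Bombari et al., 2022).

To our knowledge, no global convergence theorem is known for EP on nonlinear Hopfield networks. For hardware, it also matters how many trainable synapses are needed and how they may be wired. The dependence on wiring has been examined numerically (Wang et al., 2026).

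In this paper, we prove global convergence for sigmoidal networks with a convex energy, with constants that do not depend on $\beta$. The initial recurrent matrix and the graph of trainable synapses need not be random. It is enough to train synapses between hidden units, so the result does not reduce to fitting a linear readout. A fully connected network needs only $\sqrt n\,\mathrm{polylog}(n)$ neurons, which appears to be new for equilibrium models even with exact gradients.

## 2 Problem setting

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\odot$ for the entrywise product.

**Definition 1.** An activation $\varphi:\mathbb R\to\mathbb R$ is *sigmoidal* if it is odd and twice continuously differentiable, $|\varphi|\le1$, $0<\varphi'\le1$, and $\varphi''$ is bounded.

Examples are $\tanh t$, $\mathrm{erf}(t/\sqrt2)$ and $t/\sqrt{1+t^2}$.

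The network has hidden units $1,\dots,2m$ with a sigmoidal activation, and one linear output unit $o$. Its weights are a symmetric matrix $W\in\mathbb R^{(2m+1)\times(2m+1)}$ with zero diagonal and a matrix $U\in\mathbb R^{(2m+1)\times d}$. The energy of a state $s\in\varphi(\mathbb R)^{2m}\times\mathbb R$ on an input $x\in\mathbb R^d$ is
$$
E(s;x)=\sum_{j=1}^{2m}\int_0^{s_j}\varphi^{-1}(t)\,dt+\frac{s_o^2}{2}-\frac12s^\top Ws-s^\top Ux. \tag{1}
$$
If $W\prec I$, then $E$ is strongly convex. Since $\varphi^{-1}$ diverges at the ends of its domain, $E$ then has a unique minimizer, called the *free state*. It is characterized by
$$
s_j=\varphi\big((Ws+Ux)_j\big)\quad(j\le2m),\qquad s_o=(Ws+Ux)_o. \tag{2}
$$

Let $X=[x_1,\dots,x_n]$ hold the inputs, which are unit vectors, and let $y\in\mathbb R^n$ hold the targets. Let $s_i$ be the free state for $x_i$, and let $\hat y_i$ be its output coordinate. The training loss is
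$$
\Phi=\tfrac12\|y-\hat y\|^2. \tag{3}
$$
The *nudged state* $s_i^\beta$ minimizes $E(s;x_i)+\frac\beta2(s_o-y_i)^2$. For $\beta=\infty$, it minimizes $E(s;x_i)$ subject to $s_o=y_i$.

Some synapses are *plastic* and the others are frozen. The vector $\theta$ lists the plastic weights, counting $W_{jj'}=W_{j'j}$ once. One step of EP changes the plastic weights by
$$
W_{jj'}\mathrel{+}=\eta\,c_\beta\sum_{i=1}^n\big(s^\beta_{ij}s^\beta_{ij'}-s_{ij}s_{ij'}\big),\qquad
U_{jk}\mathrel{+}=\eta\,c_\beta\sum_{i=1}^n\big(s^\beta_{ij}-s_{ij}\big)x_{ik}. \tag{4}
$$
Here $c_\beta=(1+\beta)/\beta$ and $c_\infty=1$. This differs from the usual factor $1/\beta$ by a rescaling of the learning rate $\eta$, and it makes $\beta=\infty$ contrastive Hebbian learning. We write $\theta(\tau)$ for the weights after $\tau$ steps.

Fix a simple graph $\mathcal G$ on the units $1,\dots,m$, with $p$ edges and adjacency matrix $J$. We require the edges of $\mathcal G$ to be plastic. Every other synapse may be plastic or frozen. Fix also $\delta\in(0,1)$ and an integer $r\ge1$. We use the following assumptions.

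- **Assumption 1** (Initialization). Let $A\in\mathbb R^{m\times m}$ be any fixed symmetric matrix with zero diagonal and $-\delta^{-1}I\preceq A\preceq(1-\delta)I$. Let $B\in\mathbb R^{m\times d}$ and $a\in\mathbb R^m$ have i.i.d. $\mathcal N(0,1)$ entries, independent of the inputs. With $v=\delta a/(8\sqrt m)$, set
$$
W(0)=\begin{pmatrix}A&0&v\\0&A&-v\\v^\top&-v^\top&0\end{pmatrix},\qquad U(0)=\begin{pmatrix}B\\B\\0\end{pmatrix}. \tag{5}
$$
- **Assumption 2** (Random inputs). The inputs are i.i.d. from a law on the unit sphere. Two independent draws from this law satisfy $\mathbb P(|\langle x,x'\rangle|>n^{-1/r})\le n^{-4}$.
- **Assumption 3** (Fixed inputs). The inputs are deterministic, and $|\langle x_i,x_{i'}\rangle|^r\le1/(2n)$ for all $i\ne i'$.

The mirrored copy in (5) makes the initial output zero, as in Chizat et al. (2019). Throughout,
$$
\ell=\log m,\qquad \Gamma=\sqrt n+\sqrt m\,\|X\|.
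$$
The positive constants $c$, $C$ and $m_0$ depend only on $(\varphi,\delta,r)$ and may change from line to line. We always take $m\ge m_0$.

## 3 Main results

Our main result states that EP fits the data at a linear rate, whatever the nudging strength.

**Theorem 2.** *Let Assumption 1 hold. Suppose that either*

*(a) Assumption 2 holds, $m\le n^r$, and $p\ge(n+m)\ell^6$; or*

*(b) Assumption 3 holds and $p\ge n^2m\ell^4$.*

*Then the following is true with probability at least $1-1/n$ in case (a), and at least $1-1/m$ in case (b). Take any nonzero $\beta\in[-\delta/8,\infty]$, any $0<\eta\le c/(nm)$, and any $y\in[-1,1]^n$ with*
$$
\|y\|\le\frac{p}{m\,\Gamma\,\ell^4}. \tag{6}
$$
*The iterates of (4) satisfy:*

- *$W(\tau)\preceq(1-\delta/4)I$ for all $\tau$, so the free and nudged states always exist and are unique;*
- *$\theta(\tau)$ converges to weights with $\hat y=y$;*
- *for all $\tau\ge0$,*
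$$
\Phi(\theta(\tau))\le\frac8\delta\Big(1-\frac{\eta\,p}{m\,\ell^4}\Big)^{\tau}\,\Phi(\theta(0)). \tag{7}
$$

The targets may depend on the inputs and on the initialization. Condition (6) restricts only their scale. Any labels can be fitted by dividing them by a gain and multiplying the output by the same gain. Section 6 shows that no gain is needed in wide, fully connected networks. It also shows that fewer than $n$ plastic synapses cannot fit generic targets at any scale.

The proof of Theorem 2 is in Appendix F. It writes the finite-nudge update exactly in terms of a secant Jacobian, and compares that matrix with the Jacobian at initialization. The main difficulty is to bound the least singular value of the initial Jacobian. In case (a), this matrix can be nearly square, and the recurrent connections make all of its entries dependent. Sections 4 and 5 provide the bound.

## 4 A dual certificate for the tangent Gram matrix

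We first describe one mirrored half of the network as a function of its input field $b\in\mathbb R^m$.

**Definition 3.** Let $F(b)$ be the unique solution of $z=\varphi(Az+b)$. Put
$$
D(b)=\mathrm{diag}\,\varphi'(AF(b)+b),\qquad M(b)=\big(D(b)^{-1}-A\big)^{-1},\qquad g(b)=M(b)a.
$$
For $u,z\in\mathbb R^m$, let $u\diamond z\in\mathbb R^p$ have the entry $u_jz_{j'}+z_ju_{j'}$ at each edge $\{j,j'\}$ of $\mathcal G$. The *tangent feature* and the *tangent Gram matrix* are
$$
\psi(b)=g(b)\diamond F(b),\qquad K_{ii'}=\langle\psi(Bx_i),\psi(Bx_{i'})\rangle.
$$
We write $\lambda_0=\lambda_{\min}(K)$.

Up to a scalar factor, $\psi(Bx_i)$ is the initial gradient of $\hat y_i$ with respect to the weights on $\mathcal G$. We suppress the dependence on $a$ in the notation.

Let $b\sim\mathcal N(0,I_m)$ be independent of $a$. For a square-integrable function $f$ of $(b,a)$, let $f^{(k)}$ be its Hermite component of total degree $k$ in $b$. We call $(b,b')$ a *$\rho$-pair* if $b'=\rho b+\sqrt{1-\rho^2}\,b''$, where $b''$ is a fresh standard Gaussian vector. Given the inputs, $(Bx_i,Bx_{i'})$ is distributed as a $\rho$-pair with $\rho=\langle x_i,x_{i'}\rangle$. Mehler's formula states that
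$$
\mathbb E\langle f(b),\tilde f(b')\rangle=\sum_{k\ge0}\rho^k\,\mathbb E\langle f^{(k)},\tilde f^{(k)}\rangle. \tag{8}
$$
In particular, the population kernel is $\sum_k\kappa_k\rho^k$, where $\kappa_k=\mathbb E\|\psi^{(k)}\|^2$. This is a finite-width analogue of the dual activation of Daniely et al. (2016).

Comparing $K$ entrywise with its mean is enough for case (b), but loses too much for case (a). For that case, we construct for each sample a vector that correlates with its own tangent feature and is nearly orthogonal to all the others.

**Definition 4.** Let $(P_\rho f)(b)=\mathbb E[f(b')\mid b,a]$, where $(b,b')$ is a $\rho$-pair. The *high-pass filter* is
$$
T=\prod_{i=0}^{r-1}\big(I-2^iP_{1/2}\big)=\sum_{i=0}^r\gamma_iP_{2^{-i}}, \tag{9}
$$
where the coefficients $\gamma_i$ come from expanding the product. The *certificate* is
$$
\xi=T\big(Tg\diamond TF\big).
$$

The filter multiplies the component of degree $k$ by
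$$
w(k)=\prod_{i=0}^{r-1}(1-2^{i-k})=\sum_{i=0}^r\gamma_i2^{-ik}.
$$
Thus $w(k)=0$ for $k<r$, and $1/4\le w(k)\le1$ for $k\ge r$. Since $T$ is a finite combination of averaging operators, it preserves sup-norm and Lipschitz bounds up to a constant.

The filters in $\xi$ have different roles. For nearly uncorrelated $b$ and $b'$, the two inner filters reduce the fluctuations of $\langle\psi(b),\xi(b')\rangle$ from about $\sqrt{pm}$ to about $\sqrt p$. The outer filter removes the bias caused by correlations between neurons.

**Theorem 5.** *Under Assumption 1, we have $\lambda_0\ge p/\ell^3$ with probability at least $1-1/(2n)$ in case (a) of Theorem 2, and at least $1-1/(2m)$ in case (b).*

## 5 Proof of Theorem 5

We begin with five auxiliary results, whose proofs are in the Appendix. Put $q=\lceil10\ell\rceil$. For an $\mathbb R^m$-valued function $f$, let $N(f)=\|f\|_\infty+\|\nabla f\|$, where $\nabla f$ is the Jacobian in $(b,a)$. Thus $N(f)$ is itself a function of $(b,a)$.

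**Lemma 6.** *The map $F$ is odd and $C^2$, with $\nabla_bF=M$ and $\|M\|\le1/\delta$. Moreover, $N(F)+N(TF)\le C$ everywhere, and*
$$
\|N(g)\|_{L^{4q}}+\|N(Tg)\|_{L^{4q}}\le C\sqrt\ell.
$$

The next lemma shows that recurrence cannot remove the high-degree part of any neuron.

**Lemma 7.** *Let $\mu_{jk}=\mathbb E(F_j^{(k)})^2$ and $\alpha_{jk}=\mathbb E(g_j^{(k)})^2$. For every $j\le m$,*
$$
c\le\sum_{k\ge r}\mu_{jk}\le\sum_{k\ge0}\mu_{jk}\le1,\qquad c\le\sum_{k\ge r}\alpha_{jk}\le\sum_{k\ge0}\alpha_{jk}\le\delta^{-2}.
$$

We also need a second-order concentration bound. It comes from applying a Gaussian moment inequality twice, as in Adamczak & Wolff (2015).

**Lemma 8.** *Let $Y,Y'$ be $\mathbb R^m$-valued $C^1$ functions of a standard Gaussian vector. Suppose that $\|\nabla Y\|$ and $\|\nabla Y'\|$ have $L^{2q}$ norms at most $\Lambda$ and $\Lambda'$. Then $Q=Y^\top JY'$ satisfies*
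$$
\|Q-\mathbb EQ\|_{L^q}\le Cq\sqrt p\,\Lambda\Lambda'+C\sqrt{qpm}\,\big(\Lambda\|\mathbb EY'\|_\infty+\Lambda'\|\mathbb EY\|_\infty\big),
$$
$$
\big|\mathbb EQ-(\mathbb EY)^\top J\,\mathbb EY'\big|\le\sqrt{2pm}\,\Lambda\Lambda'.
$$

These three lemmas give the following estimates.

**Proposition 9.** *Suppose that $p\ge m\ell^4$. Then $\sum_{k\ge r}\kappa_k\ge cp$. For any $\rho$-pair $(b,b')$, each of the following holds with probability at least $1-m^{-10}$:*
$$
\|\xi(b)\|^2\le Cp\ell, \tag{10}
$$
$$
\langle\psi(b),\xi(b)\rangle\ge cp, \tag{11}
$$
$$
|\langle\psi(b),\xi(b')\rangle|\le C\big(\ell^2\sqrt p+|\rho|^rp\big), \tag{12}
$$
$$
\Big|\langle\psi(b),\psi(b')\rangle-\sum_k\kappa_k\rho^k\Big|\le C\ell^{3/2}\sqrt{pm}. \tag{13}
$$

Gershgorin's theorem would add up $n$ terms of the form (12), and so would require $p\gtrsim n^2$. For a random subsample, it is enough to add up their squares. The next lemma is related to restricted invertibility (Bourgain & Tzafriri, 1987) and to the conditioning of random subdictionaries (Tropp, 2008). It needs no upper bound on the norm of the Gram matrix, which is large in our setting.

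**Lemma 10.** *Let $t,\varepsilon>0$. Let $\psi_i,\xi_i$, for $1\le i\le16n$, be vectors with $\langle\psi_i,\xi_i\rangle\neq0$ and*
$$
t\|\xi_i\|^2+\sum_{i'\ne i}\langle\psi_{i'},\xi_i\rangle^2\le\varepsilon\,\langle\psi_i,\xi_i\rangle^2\qquad\text{for all }i. \tag{14}
$$
*Split the indices into $n$ fixed groups of 16, and choose one index from each group uniformly and independently. With probability at least $1-16n\,e^{-1/(2\varepsilon)}$, the Gram matrix of the chosen $\psi_i$ has least eigenvalue at least $t$.*

**Proof of Theorem 5.** *Case (a).* Here $m^{1/r}\le n\le p\le m^2$. Draw $16n$ independent inputs from the input law, and set $\psi_i=\psi(Bx_i)$ and $\xi_i=\xi(Bx_i)$. With probability at least $1-128/n^2$, all distinct pairs satisfy $|\langle x_i,x_{i'}\rangle|^r\le1/n$.

Condition on such inputs. By a union bound, (10)–(12) hold for all indices and all distinct pairs, except with probability $Cn^2m^{-10}$. On this event, take $t=p/\ell^3$. The left side of (14), divided by $\langle\psi_i,\xi_i\rangle^2$, is at most
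$$
C\Big(\frac{t\ell}{p}+\frac{n\ell^4}{p}+\frac1n\Big)\le C\Big(\frac{2}{\ell^2}+m^{-1/r}\Big)\le\frac1{20\ell}.
$$
Apply Lemma 10 with $\varepsilon=1/(20\ell)$. Unconditionally, the $n$ chosen inputs are i.i.d. from the input law and independent of $(B,a)$. Their Gram matrix therefore has the law of $K$. Hence
$$
\mathbb P(\lambda_0<t)\le\frac{128}{n^2}+Cn^2m^{-10}+16n\,m^{-10}\le\frac1{2n}.
$$

*Case (b).* We compare $K$ with the population Gram matrix and expand the latter in Hadamard powers, as Ling et al. (2023) and Truong (2023) do for the Gram matrix of the states. By (8),
$$
\mathbb EK=\sum_{k\ge0}\kappa_k\,(X^\top X)^{\odot k}.
$$
Every term is positive semidefinite. For $k\ge r$, Assumption 3 and Gershgorin's theorem give $(X^\top X)^{\odot k}\succeq I/2$. Thus $\mathbb EK\succeq cpI$ by Proposition 9.

By (13), except with probability $n^2m^{-10}\le1/(2m)$,
$$
\|K-\mathbb EK\|\le Cn\ell^{3/2}\sqrt{pm}\le Cp/\sqrt\ell.
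$$
Weyl's inequality gives $\lambda_0\ge cp\ge p/\ell^3$. ∎

## 6 Checking the conditions of Theorem 2

**Example 11** (Inputs). If the inputs are uniform on the unit sphere or on $\{\pm d^{-1/2}\}^d$, then $\mathbb P(|\langle x,x'\rangle|>t)\le2e^{-dt^2/2}$. Assumption 2 therefore holds when $d\ge10n^{2/r}\log n$. By choosing $r>2/\varepsilon$, we cover $d\ge n^\varepsilon$ for any fixed $\varepsilon>0$ and large $n$. Assumption 3 holds, for some $r$, for every finite set of pairwise non-parallel unit vectors.

**Example 12** (Small networks). Let $\mathcal G$ be complete. The condition on $p$ in case (a) holds as soon as $m\ge2\sqrt n\,\ell^3$. At this width, $\|X\|\le\sqrt n$ shows that a gain of $n^{3/4}\mathrm{polylog}(n)$ brings all labels in $[-1,1]$ within (6). With $\eta=c/(nm)$, the loss falls by a factor $\epsilon\le1/2$ in $O(n\ell^4\log(1/\epsilon))$ steps.

Sparse wiring is also allowed. For $m\le n$, case (a) applies to every graph with at least $2n\ell^6$ edges, and $A$ may be supported on that graph.

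**Example 13** (No gain). Let $\mathcal G$ be complete. For fixed inputs satisfying Assumption 3, the bound $m\ge n^2\ell^9$ implies both the condition on $p$ in case (b) and condition (6) for all $y\in[-1,1]^n$.

In case (a), suppose that $\|X\|^2=O(1+n/d)$, as is typical for isotropic inputs. Then $m\ge(n+n^2/d)\ell^9$ is enough. Up to logarithms, this is the scaling $md\gtrsim n^2$ obtained by Oymak & Soltanolkotabi (2020) for exact gradient descent on two-layer networks with $d\le n$.

When only the edges of $\mathcal G$ are plastic, the synapse counts in Example 12 are optimal up to the factor $O(\ell^6)$.

**Proposition 14.** *Fix the inputs and the frozen weights. If fewer than $n$ synapses are plastic, then the set of targets that can be fitted exactly with $W\prec I$ has Lebesgue measure zero in $\mathbb R^n$.*

*Proof.* By (2) and the implicit function theorem, $\theta\mapsto\hat y$ is $C^1$ on the open set where $W\prec I$. This set has dimension less than $n$, so its image is a null set. ∎

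## 7 Conclusion

We have proved that equilibrium propagation and contrastive Hebbian learning train nonlinear Hopfield networks to zero loss at a linear rate. For random inputs, a number of plastic synapses within logarithmic factors of the sample size is enough, with almost no restriction on their wiring.

The analysis keeps the weights close to their initial values, and at the minimal size it needs a polynomial output gain. It also uses a convex energy, exact equilibria, full-batch updates, and connections from every hidden unit to the input and the output. Removing the gain at the minimal size and treating energies with several local minima remain open.

## A Proof of Lemma 6

As in (1)–(2), $F(b)$ is the unique minimizer of a strongly convex function. Uniqueness and the oddness of $\varphi$ imply that $F$ is odd. Since $D^{-1}-A\succeq\delta I$, we have $\|M\|\le1/\delta$. The implicit function theorem shows that $F$ is $C^2$ with $\nabla_bF=M$. Hence $N(F)\le C$.

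We have the identities
$$
D^{-1}M=I+AM,\qquad (I-DA)^{-1}=I+MA.
$$
In particular, $g=D(Ag+a)$. Define
$$
\zeta(b)=\|Ag(b)+a\|_\infty=\|(I+AM(b))a\|_\infty,
$$
so that $\|g\|_\infty\le\zeta$. Write $h=AF+b$. Differentiating $g=D(Ag+a)$ gives
$$
\nabla_bg=(I+MA)\,\mathrm{diag}\big(\varphi''(h)\odot(Ag+a)\big)\,(I+AM),\qquad \nabla_ag=M.
$$
Thus $N(g)\le C(1+\zeta)$. Given $b$, each coordinate of $(I+AM)a$ is a centered Gaussian variable of variance at most $C$. Therefore
$$
\|\zeta\|_{L^{4q}}\le Cm^{1/(4q)}\sqrt q\le C\sqrt\ell.
$$

Finally, $\nabla_bP_\rho f=\rho P_\rho\nabla_bf$ and $\nabla_aP_\rho f=P_\rho\nabla_af$. Jensen's inequality gives $N(P_\rho f)\le P_\rho N(f)$. Since $P_\rho$ is a contraction on $L^{4q}$ and in the sup norm, the bounds for $TF$ and $Tg$ follow from (9). ∎

## B Proof of Lemma 7

The upper bounds follow from $|F_j|\le1$ and $\mathbb Eg_j^2\le\mathbb E\|M\|^2$.

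For the lower bounds, fix all coordinates of $b$ other than $b_j$. Let $h_j(t)$ be the value of $(AF(b)+b)_j$ at $b_j=t$, so that $F_j=\varphi(h_j(t))$. A positive definite matrix $H$ satisfies $(H^{-1})_{jj}\ge1/H_{jj}$. Since $A_{jj}=0$, this gives $M_{jj}\ge D_{jj}$, and so
$$
h_j'(t)=(I+AM)_{jj}=M_{jj}/D_{jj}\ge1.
$$

As a function of the other coordinates, $h_j(0)$ is odd and $\delta^{-2}$-Lipschitz. By the Gaussian Poincaré inequality and Chebyshev's inequality, $|h_j(0)|\le2\delta^{-2}$ with probability at least $3/4$. Put $t_0=1+2\delta^{-2}$. On this event, the function $t\mapsto\varphi(h_j(t))$ belongs to
$$
\mathcal S=\big\{f:\ |f|\le1,\ \ f\ge\varphi(1)\text{ on }[t_0,\infty),\ \ f\le-\varphi(1)\text{ on }(-\infty,-t_0]\big\}.
$$

The set $\mathcal S$ is closed and bounded in $L^2(\mathcal N(0,1))$. It contains no polynomial, because a bounded polynomial is constant. The polynomials of degree at most $r$ form a finite-dimensional space. By compactness, their distance from $\mathcal S$ is a positive number $c_1$, which depends only on $(\varphi,\delta,r)$.

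A polynomial of total degree at most $r$ in $b$ has degree at most $r$ in $b_j$. Integrating over the other coordinates therefore gives
$$
\sum_{k>r}\mu_{jk}=\mathbb E\Big(F_j-\sum_{k\le r}F_j^{(k)}\Big)^2\ge\frac34c_1^2.
$$
Since $g_j=\langle\nabla_bF_j,a\rangle$, we also have $\alpha_{jk}=\mathbb E\|\nabla_bF_j^{(k+1)}\|^2=(k+1)\mu_{j,k+1}$. Both lower bounds follow. ∎

## C Proof of Lemma 8

We use the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). For independent standard Gaussian vectors $\omega,\omega'$, a locally Lipschitz map $f$ and a convex function $\Psi$, it states that
$$
\mathbb E\,\Psi\big(f(\omega)-\mathbb Ef\big)\le\mathbb E\,\Psi\big(\tfrac\pi2\nabla f(\omega)\,\omega'\big).
$$
Taking $\Psi=\|\cdot\|^k$ with $k\ge2$ and integrating over $\omega'$ gives
$$
\|f-\mathbb Ef\|_{L^k}\le2\sqrt k\,\big\|\,\|\nabla f\|_F\big\|_{L^k}. \tag{15}
$$

We have $\|J\|_F^2=2p$. The squared degrees of $\mathcal G$ sum to at most $2pm$, so $\|Jz\|\le\sqrt{2pm}\,\|z\|_\infty$ for every $z$. Applying (15) to $JY$ gives
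$$
\|JY\|_{L^{2q}}\le\sqrt{2pm}\,\|\mathbb EY\|_\infty+C\sqrt{qp}\,\Lambda,
$$
and similarly for $Y'$. Moreover,
$$
\|\nabla Q\|\le\|\nabla Y\|\,\|JY'\|+\|\nabla Y'\|\,\|JY\|.
$$
The first claim follows from (15) applied to $Q$, together with Hölder's inequality.

For the second claim, the Poincaré inequality gives $\mathbb E\|Y-\mathbb EY\|^2\le m\Lambda^2$ and $\mathbb E\|J(Y'-\mathbb EY')\|^2\le2p\Lambda'^2$. Now apply the Cauchy–Schwarz inequality. ∎

## D Proof of Proposition 9

Put $\tilde\psi=Tg\diamond TF$, so that $\xi=T\tilde\psi$. The functions $F$ and $TF$ have bounded coordinates, and $\mathbb E(Tg_j)^2\le\mathbb Eg_j^2\le\delta^{-2}$. Hence
$$
\mathbb E\|\psi\|^2+\mathbb E\|\tilde\psi\|^2\le Cp. \tag{16}
$$
We pass from moments to probabilities by Markov's inequality: a random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}\le m^{-10}$.

By (9) and Lemma 6, $\|\xi\|_{L^q}\le C\|\tilde\psi\|_{L^q}\le C\sqrt{p\ell}$. This proves (10).

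**The inner filters.** For a $\rho$-pair $(b,b')$, let $Q_\rho=\langle\psi(b),\tilde\psi(b')\rangle$. Expanding the sum over edges gives
$$
Q_\rho=Y_1^\top JY_2+Y_3^\top JY_4,
$$
where
$$
\begin{aligned}
Y_1&=g(b)\odot(Tg)(b'), & Y_2&=F(b)\odot(TF)(b'),\\
Y_3&=g(b)\odot(TF)(b'), & Y_4&=F(b)\odot(Tg)(b').
\end{aligned}
$$
These are functions of the standard Gaussian vector $(b,b'',a)$. The Jacobian of $f(b)\odot\tilde f(b')$ has norm at most $N(f)(b)\,N(\tilde f)(b')$. By Lemma 6 and Hölder's inequality, Lemma 8 applies with
$$
\Lambda_1=C\ell,\qquad\Lambda_2=C,\qquad\Lambda_3=\Lambda_4=C\sqrt\ell.
$$

The vectors $Y_3$ and $Y_4$ are linear in $a$, so they have mean zero. By (8),
$$
(\mathbb EY_1)_j=\sum_{k\ge r}w(k)\alpha_{jk}\rho^k,\qquad(\mathbb EY_2)_j=\sum_{k\ge r}w(k)\mu_{jk}\rho^k.
$$
Both are at most $C|\rho|^r$ in absolute value. Lemma 8 now yields
$$
\|Q_\rho-\mathbb EQ_\rho\|_{L^q}\le C\big(\ell^2\sqrt p+|\rho|^r\ell^{3/2}\sqrt{pm}\big), \tag{17}
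$$
$$
\Big|\mathbb EQ_\rho-\sum_{j,j'}J_{jj'}\sum_{k,k'\ge r}w(k)w(k')\,\alpha_{jk}\mu_{j'k'}\,\rho^{k+k'}\Big|\le C\ell\sqrt{pm}. \tag{18}
$$
The same argument applies without the filters, in which case $\mathbb EY_1$ and $\mathbb EY_2$ have entries bounded by $C$. This proves (13).

**The outer filter.** Let $H_\rho=\langle\psi(b),\xi(b')\rangle$. For $0\le i\le r$, choose $b'_i$ so that $(b',b'_i)$ is a $2^{-i}$-pair with fresh noise. By (9),
$$
H_\rho=\sum_{i=0}^r\gamma_i\,\mathbb E\big[\langle\psi(b),\tilde\psi(b'_i)\rangle\,\big|\,b,b',a\big].
$$
Each $(b,b'_i)$ is a $2^{-i}\rho$-pair, and conditional expectation is a contraction on $L^q$. Thus (17) and $p\ge m\ell^4$ give
$$
\|H_\rho-\mathbb EH_\rho\|_{L^q}\le C\big(\ell^2\sqrt p+|\rho|^rp/\sqrt\ell\big). \tag{19}
$$
By (8), (16) and the Cauchy–Schwarz inequality,
$$
|\mathbb EH_\rho|=\Big|\sum_{k\ge r}w(k)\rho^k\,\mathbb E\langle\psi^{(k)},\tilde\psi^{(k)}\rangle\Big|\le C|\rho|^r\sqrt p\,\Big(\sum_{k\ge r}\kappa_k\Big)^{1/2}\le C|\rho|^rp. \tag{20}
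$$
Together, (19) and (20) prove (12).

At $\rho=1$, we have $\mathbb EH_1=\sum_i\gamma_i\,\mathbb EQ_{2^{-i}}$. Recall that $\sum_i\gamma_i2^{-i(k+k')}=w(k+k')$. Then (18) and Lemma 7 give
$$
\mathbb EH_1\ge\sum_{j,j'}J_{jj'}\sum_{k,k'\ge r}w(k)w(k')w(k+k')\,\alpha_{jk}\mu_{j'k'}-C\ell\sqrt{pm}\ \ge\ cp.
$$
With (19), this proves (11). With the middle bound in (20), it proves $\sum_{k\ge r}\kappa_k\ge cp$. ∎

## E Proof of Lemma 10

Let $G$ be the Gram matrix of all $16n$ vectors $\psi_i$, and let $H=(G+tI)^{-1}$. For any $z\in\mathbb R^{16n}$,
$$
z_i\langle\psi_i,\xi_i\rangle=\Big\langle\sum_{i'}z_{i'}\psi_{i'},\,\xi_i\Big\rangle-\sum_{i'\ne i}z_{i'}\langle\psi_{i'},\xi_i\rangle.
$$
The Cauchy–Schwarz inequality and (14) give $z_i^2\le(\varepsilon/t)\,z^\top(G+tI)z$. Taking $z=He_i$, we obtain $H_{ii}\le\varepsilon/t$.

Let $S$ be the set of chosen indices. The principal submatrix $H_{SS}$ has the same norm as
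$$
\Sigma=\sum_{i\in S}H^{1/2}e_ie_i^\top H^{1/2}.
$$
This is a sum of $n$ independent positive semidefinite matrices, each of norm at most $\varepsilon/t$. Its mean is $H/16$, which has norm at most $1/(16t)$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). For such a sum in dimension $k$, with summands of norm at most $L$ and mean of norm at most $\mu$, it gives
$$
\mathbb P(\|\Sigma\|\ge u)\le k\,(e\mu/u)^{u/L}\qquad\text{for }u\ge e\mu.
$$
Take $u=1/(2t)$. Since $e/8<1/e$, we get $\|H_{SS}\|\le1/(2t)$ with probability at least $1-16n\,e^{-1/(2\varepsilon)}$.

The Schur complement formula gives $(G_{SS}+tI)^{-1}\preceq H_{SS}$. On the event above, it follows that $G_{SS}+tI\succeq2tI$. ∎

## F Proof of Theorem 2

Let $z_i=F(Bx_i)$ and $Z=[z_1,\dots,z_n]$, and let $\zeta$ be as in Appendix A. We work on the event
$$
\lambda_0\ge p/\ell^3,\qquad\|a\|\le2\sqrt m,\qquad\max_i\zeta(Bx_i)\le C\sqrt\ell,\qquad\|Z\|\le C\Gamma. \tag{21}
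$$
The first bound is Theorem 5. The second and third are Gaussian tail bounds, where the third uses a union bound over $nm\le m^3$ coordinates.

For the fourth, condition on $X$ and fix a unit vector $u\in\mathbb R^m$. Since $F$ is odd and $\delta^{-1}$-Lipschitz, the Poincaré inequality gives $\mathbb E\|Z^\top u\|^2\le n/\delta^2$. Also, $\|Z^\top u\|$ is $(\|X\|/\delta)$-Lipschitz in $B$ for the Frobenius norm. Gaussian concentration and a $1/2$-net of size $5^m$ give $\|Z\|\le6\Gamma/\delta$, except with probability $e^{-m}$.

The last three bounds in (21) fail with total probability at most $m^{-3}$. Hence (21) has the probability stated in Theorem 2. The rest of the proof is deterministic.

Let $\mathcal B=\{\theta:\|\theta-\theta(0)\|\le\delta/8\}$. On $\mathcal B$, we have $\|W\|\le C$ and
$$
W\preceq\big(1-\delta+\sqrt2\|v\|+\sqrt2\,\delta/8\big)I\preceq(1-\delta/4)I.
$$
So the energy $E$ is $(\delta/4)$-strongly convex, and the nudged energy is $(\delta/8)$-strongly convex. For $\beta=\infty$, the latter statement refers to the slice $s_o=y_i$. It follows that for $\theta,\theta'\in\mathcal B$,
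$$
\|s_i^\beta(\theta')-s_i^\beta(\theta)\|\le\frac8\delta\,\big\|(W'-W)s_i^\beta(\theta)+(U'-U)x_i\big\|, \tag{22}
$$
and the same bound holds for the free states.

Let $\bar D$ be a diagonal matrix with entries in $(0,1]$ and $\bar D_{oo}=1$. For $\theta\in\mathcal B$, define the *response*
$$
u[\bar D,\theta]=(\bar D^{-1}-W)^{-1}e_o.
$$
The matrix $\bar D^{-1}-W$ is at least $(\delta/4)I$, and its $(o,o)$ entry is $1$. Thus $\|u\|\le4/\delta$ and $1\le u_o\le4/\delta$.

Let $u=u[\bar D,\theta]$ and $u'=u[\bar D',\theta']$. Subtracting the equations $u=\bar D(Wu+e_o)$ and $u'=\bar D'(W'u'+e_o)$ gives
$$
(I-\bar D'W')(u'-u)=\bar D'(W'-W)u+(\bar D'-\bar D)Wu.
$$
The inverse of $I-\bar D'W'$ is $I+(\bar D'^{-1}-W')^{-1}W'$, which has norm at most $C$. Hence
$$
\|u'-u\|\le C\big(\|\theta'-\theta\|+\|(\bar D'-\bar D)Wu\|\big). \tag{23}
$$

We use the contrastive loss of Movellan (1991) and Scellier et al. (2023),
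$$
\mathcal L(\theta)=c_\beta\sum_{i=1}^n\Big[E(s_i^\beta;x_i)+\frac\beta2(s^\beta_{io}-y_i)^2-E(s_i;x_i)\Big],
$$
where the middle term is omitted for $\beta=\infty$. The energy is affine in $\theta$, and its minimizers are continuous by (22). The envelope theorem therefore shows that (4) is the step $\theta\mapsto\theta-\eta\nabla\mathcal L(\theta)$.

Let $\Delta=y-\hat y$, $h_i=Ws_i+Ux_i$ and $h_i^\beta=Ws_i^\beta+Ux_i$. Let $\bar D_i$ be the diagonal matrix of secant slopes,
$$
(\bar D_i)_{jj}=\int_0^1\varphi'\big(h_{ij}+t(h^\beta_{ij}-h_{ij})\big)\,dt\quad(j\le2m),\qquad(\bar D_i)_{oo}=1.
$$
Put $u_i=u[\bar D_i,\theta]$ and $\bar s_i=(s_i+s_i^\beta)/2$. Let $\bar\psi_i$ be the vector with entry $u_{ij}\bar s_{ij'}+\bar s_{ij}u_{ij'}$ at each plastic $W_{jj'}$, and entry $u_{ij}x_{ik}$ at each plastic $U_{jk}$.

**Lemma 15.** *For $\theta\in\mathcal B$, the following hold uniformly in $\beta$.*

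*(i) $\frac\delta4\Phi\le\mathcal L\le2\Phi$.*

*(ii) $\|s_i^\beta-s_i\|\le C|\Delta_i|$, and $-\nabla\mathcal L=\sum_i\pi_i\Delta_i\bar\psi_i$ for some $\pi_i\in[\delta/4,2]$.*

*(iii) If $\mathcal L(\theta)\le n$, then $\|\nabla\mathcal L(\theta)\|\le Cn\sqrt m$, and $\|\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta)\|\le Cnm\|\theta'-\theta\|$ for all $\theta'\in\mathcal B$.*

*Proof.* For $\chi\in[1,4/\delta]$, put $\pi(\chi)=(1+\beta)/(1+\beta\chi)$. At $\beta=\infty$, such expressions are read as limits. Since $\beta\ge-\delta/8$, we have
$$
\frac\delta4\le\pi(\chi)\le2,\qquad\Big|\frac{\beta}{1+\beta\chi}\Big|\le1,\qquad|\pi'(\chi)|\le2. \tag{24}
$$

(i) Let $V_i(t)=\min\{E(s;x_i):s_o=t\}-E(s_i;x_i)$. Strong convexity gives $V_i(t)\ge\frac\delta8(t-\hat y_i)^2$. Moving only the output coordinate gives $V_i(t)\le\frac12(t-\hat y_i)^2$. For $\chi\in[1,4/\delta]$,
$$
c_\beta\min_t\Big[\frac{(t-\hat y_i)^2}{2\chi}+\frac\beta2(t-y_i)^2\Big]=\frac{\pi(\chi)}2\Delta_i^2.
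$$
So the $i$-th term of $\mathcal L$ lies between the values of the right side at $\chi=1$ and at $\chi=4/\delta$. Now use (24).

(ii) The nudged state satisfies (2) with an extra force $f_i$ added to the output equation. For finite $\beta$, this force is $f_i=\beta(y_i-s_{io}^\beta)$. For $\beta=\infty$, it is the multiplier of the constraint. Subtracting the free equations gives
$$
s_i^\beta-s_i=\bar D_i\big(W(s_i^\beta-s_i)+f_ie_o\big),\qquad\text{that is,}\qquad s_i^\beta-s_i=f_iu_i.
$$
The output coordinate of this identity yields $f_i=\beta\Delta_i/(1+\beta u_{io})$. Hence $|f_i|\le|\Delta_i|$, and $c_\beta f_i=\pi_i\Delta_i$ with $\pi_i=\pi(u_{io})$. Finally,
$$
s^\beta_{ij}s^\beta_{ij'}-s_{ij}s_{ij'}=f_i\big(u_{ij}\bar s_{ij'}+\bar s_{ij}u_{ij'}\big).
$$
Substituting these identities into (4) proves the claim.

(iii) On $\mathcal B$, the hidden coordinates are bounded by $1$, so (2) gives $\|s_i\|\le C\sqrt m$. By (ii) and $|y_i|\le1$, also $\|s_i^\beta\|\le C\sqrt m$. Thus $\|\bar\psi_i\|\le C\sqrt m$.

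By (22), the quantities $s_i$, $s_i^\beta$, $\Delta_i$, $h_i$, $h_i^\beta$ and $\bar D_i$ are $C\sqrt m$-Lipschitz on $\mathcal B$. By (23) and (24), so are $u_i$ and $\pi_i$. Hence $\pi_i\bar\psi_i$ is $Cm$-Lipschitz.

If $\mathcal L(\theta)\le n$, then (i) gives $\sum_i|\Delta_i(\theta)|\le Cn$. This proves the bound on $\|\nabla\mathcal L(\theta)\|$. Using primes for values at $\theta'$, we also get
$$
\|\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta)\|\le\sum_i\Big(|\Delta_i'-\Delta_i|\,\|\pi_i'\bar\psi_i'\|+|\Delta_i|\,\|\pi_i'\bar\psi_i'-\pi_i\bar\psi_i\|\Big)\le Cnm\|\theta'-\theta\|.
$$
This completes the proof. ∎

Next we prove a Polyak–Łojasiewicz inequality near the initialization. Define
$$
\lambda=\Big(\frac{\delta^2}{64}\Big)^2\frac{p}{m\ell^3},\qquad R=\frac{4\|y\|}{\sqrt\lambda}.
$$
Since $\lambda\le m\le\Gamma^2$, condition (6) gives
$$
R\,\Gamma\le C\sqrt\lambda/\ell,\qquad R\le C/\ell\le\delta/16. \tag{25}
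$$

**Lemma 16.** *If $\|\theta-\theta(0)\|\le R$ and $\mathcal L(\theta)\le\|y\|^2$, then $\|\nabla\mathcal L(\theta)\|^2\ge\lambda\,\mathcal L(\theta)$.*

*Proof.* By (2) and (5), the initial free state is $s_i^0=(z_i,z_i,0)$. Put $M_i=M(Bx_i)$ and $D_i^0=\mathrm{diag}(D(Bx_i),D(Bx_i),1)$. Solving the linear system for the initial response gives
$$
u_i^0:=u[D_i^0,\theta(0)]=\chi_i\,(M_iv,\,-M_iv,\,1),\qquad1\le\chi_i\le4/\delta.
$$
The hidden blocks of $W(0)u_i^0$ are $\pm\chi_i(I+AM_i)v$. By (21), their entries are at most $C\sqrt{\ell/m}$ in absolute value.

By Lemma 15(i), $\|\Delta\|\le C\|y\|\le CR\sqrt m$. By (22) and Lemma 15(ii), both $s_i$ and $s_i^\beta$ are within distance
$$
C\Big(\|(W-W(0))s_i^0\|+\|(U-U(0))x_i\|+|\Delta_i|\Big)
$$
of $s_i^0$. Summing the squares over $i$ gives
$$
\sum_i\|\bar s_i-s_i^0\|^2\le C\big(R^2\|Z\|^2+R^2\|X\|^2+\|\Delta\|^2\big)\le CR^2\Gamma^2. \tag{26}
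$$

For each single $i$, the same distance is at most $CR\sqrt m$. Hence $h_i$ and $h_i^\beta$ are within $CR\sqrt m$ of $W(0)s_i^0+U(0)x_i$. Since $\varphi''$ is bounded, $\|\bar D_i-D_i^0\|_F\le CR\sqrt m$. The output entry of $\bar D_i-D_i^0$ is zero, so (23) gives
$$
\|u_i-u_i^0\|\le C\big(R+R\sqrt m\cdot\sqrt{\ell/m}\big)\le CR\sqrt\ell. \tag{27}
$$

Write
$$
u_i\bar s_i^\top-u_i^0s_i^{0\top}=(u_i-u_i^0)s_i^{0\top}+u_i(\bar s_i-s_i^0)^\top.
$$
For the first term, we use (27) and $\|[s_1^0,\dots,s_n^0]\|=\sqrt2\|Z\|$. For the second, we use (26) and the Cauchy–Schwarz inequality. Together with (25), this gives
$$
\Big\|\sum_i\pi_i\Delta_i\big(u_i\bar s_i^\top-u_i^0s_i^{0\top}\big)\Big\|_F\le C\sqrt\ell\,R\,\Gamma\,\|\Delta\|\le C\sqrt{\lambda/\ell}\,\|\Delta\|.
$$

On the edges of $\mathcal G$, the entries of $u_i^0s_i^{0\top}+s_i^0u_i^{0\top}$ form the vector $\frac{\delta\chi_i}{8\sqrt m}\psi(Bx_i)$. Keeping only these coordinates of the gradient, we obtain
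$$
\|\nabla\mathcal L\|\ge\frac{\delta}{8\sqrt m}\Big\|\sum_i\pi_i\chi_i\Delta_i\,\psi(Bx_i)\Big\|-C\sqrt{\lambda/\ell}\,\|\Delta\|\ge\Big(\frac{\delta^2}{32}\sqrt{\frac{\lambda_0}m}-C\sqrt{\lambda/\ell}\Big)\|\Delta\|.
$$
By (21), the first term in the bracket is at least $2\sqrt\lambda$. The second is at most $\sqrt\lambda$ for $m\ge m_0$. Finally, $\|\Delta\|^2=2\Phi\ge\mathcal L$. ∎

We finish with the usual path-length argument (see Oymak & Soltanolkotabi, 2019). Write $\mathcal L_\tau=\mathcal L(\theta(\tau))$. The initial output is zero, so $\mathcal L_0\le2\Phi(\theta(0))=\|y\|^2\le n$. We prove by induction that
$$
\mathcal L_\tau\le\Big(1-\frac{\eta\lambda}2\Big)^\tau\mathcal L_0,\qquad\sum_{k<\tau}\|\theta(k+1)-\theta(k)\|\le\frac4{\sqrt\lambda}\big(\sqrt{\mathcal L_0}-\sqrt{\mathcal L_\tau}\big). \tag{28}
$$

This is trivial for $\tau=0$. Suppose that it holds at step $\tau$. If $\mathcal L_\tau=0$, the gradient vanishes and the iterates stay fixed, so assume that $\mathcal L_\tau>0$.

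By (28) and (25), $\|\theta(\tau)-\theta(0)\|\le R\le\delta/16$. Choose the constant in $\eta\le c/(nm)$ small enough. Then Lemma 15(iii) shows that the next step has length at most $\delta/16$, so it stays in $\mathcal B$. The same lemma and Lemma 16 give
$$
\mathcal L_{\tau+1}\le\mathcal L_\tau-\frac\eta2\|\nabla\mathcal L(\theta(\tau))\|^2\le\Big(1-\frac{\eta\lambda}2\Big)\mathcal L_\tau.
$$
They also give
$$
\|\theta(\tau+1)-\theta(\tau)\|\le\frac{2(\mathcal L_\tau-\mathcal L_{\tau+1})}{\|\nabla\mathcal L(\theta(\tau))\|}\le\frac{2(\mathcal L_\tau-\mathcal L_{\tau+1})}{\sqrt{\lambda\mathcal L_\tau}}\le\frac4{\sqrt\lambda}\big(\sqrt{\mathcal L_\tau}-\sqrt{\mathcal L_{\tau+1}}\big).
$$
This proves (28) at step $\tau+1$.

All iterates therefore lie in $\mathcal B$, which proves the first claim of Theorem 2. The path has finite length and $\mathcal L_\tau\to0$, which proves the second. The bound (7) follows from (28), Lemma 15(i) and $\lambda/2\ge p/(m\ell^4)$. ∎

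The proof also covers exact gradient descent on $\Phi$, which is the limit $\beta\to0$ of (4). In that case, take $\mathcal L=\Phi$, $s_i^\beta=s_i$ and $\pi_i=1$. Lemma 15(ii) then follows by differentiating (2), and the remaining steps are unchanged.
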